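\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}[section]
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\title{\bf\large A SHARP DIMENSION THRESHOLD FOR FORWARD SCREENING VIA ORDINARY LEAST SQUARES PROJECTION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
Forward screening via ordinary least squares projection (FOLP) stores a ranking of the predictors and replaces it whenever a new ranking offers a smaller residual sum of squares. In this article, we determine when this rule has the sure screening property. With $O(n^{\xi_t})$ active predictors, coefficients of order at least $n^{-\xi_\beta}$, condition number $O(n^{\xi_\lambda})$ and $p/n$ above a constant, FOLP is a sure screener at model size $n/\log n$ in all such Gaussian designs if and only if $p\gg n^{1+\xi_\lambda+\min(\xi_t/2,\,\xi_\beta)}$. Over the usual range of exponents, $p\ge n^{5/4}$ always suffices and $5/4$ cannot be lowered. Below the threshold, FOLP can miss all but two active predictors although never replacing the ranking, always replacing it, and forward regression all succeed. The failure is cured by removing the comparison, and also by appending columns of pure noise.
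\end{abstract}

\section{Introduction}

When a regression has many more predictors than observations, it is common to begin with a fast screening step and to leave estimation to a more refined method. A predictor discarded in the first step cannot be recovered in the second. The basic requirement on a screening method is therefore the sure screening property: with probability tending to one, no active predictor is discarded.

\citet{SIS} established this property for sure independence screening, provided that active predictors are marginally correlated with the response. \citet{FR} showed that forward regression (FR) needs no such condition, and \citet{ISIS} obtained corresponding results for iterated marginal screening. In another direction, \citet{HOLP} ranked predictors by the minimum norm least squares estimator, a method known as HOLP. Following the conditional approach of \citet{CSIS}, \citet{COLP} introduced COLP, which applies HOLP after projecting out a set of known active predictors.

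The method with the best numerical performance in \citet{COLP} is an iterative one, FOLP. It works down a stored COLP ranking. At each step it also computes a new ranking, conditional on everything selected so far, and switches to it if its leading predictor gives a smaller residual sum of squares (RSS). The comparison is meant to let the data choose between two extremes, applying COLP once and applying it at every step. To our knowledge, no theory is available for FOLP. We ask whether the comparison is safe. Is FOLP a sure screener, at least when both extremes are?

The answer depends on the dimension in an unusual way: FOLP needs $p$ to be large. Under the assumptions of \citet{COLP}, we find the exact order of the smallest dimension that guarantees sure screening. Below it, we construct models in which both extremes and FR find the true model quickly, whereas FOLP spends any prescribed multiple of $n/\log n$ steps on inactive predictors. The cause is a single inactive predictor which heads every new ranking and loses every comparison. Since it is never selected, it never leaves the top of the ranking, and the active predictors behind it are never examined.

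The positive results build on the standard analysis of greedy selection \citep{SSZ,OMP}. What they require in addition is a sharp comparison of COLP scores with residual covariances, uniformly over conditioning sets. The negative result is harder, because we must follow the exact path for order $n/\log n$ steps, and bounds uniform over sets of that size are too crude. We use instead the conditional distribution of the design given the stored COLP estimator. Conditioning a Gaussian matrix on linear constraints is a device of \citet{Bol} and \citet{BM}. In our case it comes with a determinant weight, as in the Kac--Rice formula.

Section \ref{sec:alg} describes FOLP and the mechanism by which it stalls. Section \ref{sec:thy} states the threshold, and Section \ref{sec:mod} gives two modifications that remove it. Section \ref{sec:con} discusses the scope of the results. All proofs are in the appendix.

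\section{The forward screening method FOLP}\label{sec:alg}

We observe $n$ independent copies of $y=\bm x^\top\bm\beta+\epsilon$, written as $Y=X\bm\beta+\bm\epsilon$, where $X$ has columns $X_1,\dots,X_p$ and $p>n$. Let $\cT=\{j:\beta_j\ne0\}$, $t=|\cT|$ and $\beta_{\min}=\min_{j\in\cT}|\beta_j|$. The prior information is a fixed, possibly empty, set $\cC\subsetneq\cT$. For an index set $\cS$, let $M_\cS$ be the projection onto the orthogonal complement of the columns of $X_\cS$, and put
\[
K=XX^\top/p,\qquad R_\cS=(M_\cS KM_\cS)^+,\qquad \theta_\cS(a)=a^\top R_\cS Y/n\quad(a\in\mathbb R^n).
\]
The COLP estimator given $\cS$ is $(M_\cS X)^+Y$; see \citet{YS} for its interpretation as a partially regularized interpolator. Its $j$-th entry is $(n/p)\theta_\cS(X_j)$. We call $\theta_\cS(X_j)$ the \emph{score} of $j$. The \emph{ranking given} $\cS$ lists the indices outside $\cS$ by decreasing absolute score. The \emph{gain} of $j$ is
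\[
\Delta_j(\cS)=|X_j^\top M_\cS Y|/\|M_\cS X_j\|,
\]
and its square is the fall in RSS when $j$ joins $\cS$. FOLP produces models $\cC=\cC_0\subset\cC_1\subset\cdots$ in the following way.
\begin{enumerate}
\item Select the first index of the ranking given $\cC_0$, and store the remainder of that ranking.
\item Given $\cC_k$, let $j$ be the first stored index and $j'$ the first index of the ranking given $\cC_k$. If $\Delta_j(\cC_k)\ge\Delta_{j'}(\cC_k)$, select $j$ and delete it from the stored ranking. Otherwise, select $j'$ and store the remainder of the new ranking instead. Repeat.
\end{enumerate}
Always selecting $j$ gives COLP. Always selecting $j'$ gives a method that we call iterated COLP (ICOLP). FR selects the index with the largest gain.

\begin{exm}\label{exm}
This calculation is heuristic and is not used in the proofs. Suppose that most predictors load weakly on one factor $f$, producing an eigenvalue $L$ of their covariance matrix, and that $\tau=nL/p$ is small. Then $K$ is roughly the identity plus $\tau$ times the projection onto the realized factor, so
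\[
\theta_\cS(X_j)\approx\cov(x_j,y\mid\bm x_\cS)-\tau\cov(x_j,f\mid\bm x_\cS)\cov(f,y\mid\bm x_\cS).
\]
A predictor that is correlated with $f$ but not with the residual has a score of order $\tau$ and almost no gain. We call it a \emph{decoy}. If the remaining signal is shared by $s$ active predictors, their scores are of order $s^{-1/2}$. The decoy outranks all of them when $p\ll nL\sqrt s$. ICOLP wastes one step on it, and FR ignores it. FOLP examines it at every step and rejects it for as long as the stored ranking supplies slightly useful predictors.
\end{exm}

\section{Theoretical performance of FOLP}\label{sec:thy}

\subsection{The sure screening property above the threshold}

We use the assumptions of \citet{COLP}. The fourth is the dimension condition in their Theorem 2.
\begin{enumerate}[label=(A\arabic*)]
\item $\bm x\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal.
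\item $\epsilon$ is centered, independent of $\bm x$, and has bounded sub-Gaussian norm.
\item $\mathrm E[\var(y\mid\bm x_\cC)]=O(1)$, $t=O(n^{\xi_t})$, $\beta_{\min}^{-1}=O(n^{\xi_\beta})$ and $\mathrm{cond}(\Sigma)=O(n^{\xi_\lambda})$, for nonnegative exponents with $\xi_t+2\xi_\beta+5\xi_\lambda<1$.
\item $\log p=o(n^{1-\xi_t-2\xi_\beta-5\xi_\lambda}/\log n)$.
\end{enumerate}
Define
\[
\xi_s=\min(\xi_t/2,\ \xi_\beta),\qquad \xi_*=\xi_\lambda+\xi_s.
\]

\begin{thm}\label{thm1}
Under (A1)--(A4), there are constants $C_1,C_2$ such that, if $p\ge C_1n^{1+\xi_*}$ and $d_n=\lceil C_2n^{\xi_t+\xi_\lambda}\log n\rceil$, then FOLP satisfies
\[
P(\cT\subset\cC_{d_n})\ge1-O(p^{-1}).
\]
\end{thm}

No condition on marginal or conditional covariances is imposed, and $d_n=o(n/\log n)$.

\subsection{The failure of FOLP below the threshold}

The next theorem makes Example \ref{exm} rigorous.

\begin{thm}\label{thm2}
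For any $A\ge1$ and $\gamma\ge2$, there are constants $\delta\in(0,1)$ and $C_0$ with the following property. Let $p$, $s$ and $L$ be sequences, the first two of integers, satisfying
\begin{equation}\label{regime}
p\le n^\gamma,\qquad s=o(\sqrt n/\log n),\qquad L\ge\frac1\delta,\qquad\frac1{\delta\sqrt s}\le\frac{nL}p\le\delta .
\end{equation}
For all large $n$ there is a model satisfying (A1) and (A2) with $t=s+2$, $\beta_{\min}\ge1/(2\sqrt s)$ and $\var(y)\le6$. The eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0L]$, and those of its $n\times n$ principal submatrices lie in $[C_0^{-1},C_0]$. With $\cC=\emptyset$, the following hold with probability tending to one.
\begin{enumerate}[label=(\roman*),nosep]
\item COLP covers $\cT$ with its first $t+1$ predictors.
\item ICOLP and FR both cover $\cT$ within $C_0t\log n$ steps.
\item The first $\lfloor An/\log n\rfloor$ predictors selected by FOLP include only two active ones.
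\end{enumerate}
Statement (iii) also holds with $\cC=\{1\}$, where $x_1$ is active and, with probability tending to one, is ranked first by HOLP.
\end{thm}

The last sentence covers the data-driven initialization of \citet{COLP}. Together, the two theorems identify the threshold with no logarithmic gap.

\begin{cor}\label{cor1}
Fix $A\ge1$ and exponents as in (A3). There is a constant $C_A$ such that, for any sequence $p\ge C_An$ satisfying (A4), the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item In every sequence of models satisfying (A1)--(A3) with these exponents, FOLP covers $\cT$ within $\lfloor An/\log n\rfloor$ steps with probability tending to one.
\item $p/n^{1+\xi_*}\to\infty$.
\end{enumerate}
In particular, $p\ge n^{5/4}$ suffices for all admissible exponents. If $p=\lfloor n^a\rfloor$ with $1<a<5/4$, then (a) fails for some admissible exponents with $\xi_\lambda=0$.
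\end{cor}

\begin{rmk}
Guarantees for greedy methods usually involve only the eigenvalues of small submatrices of $\Sigma$ \citep{OMP}. FOLP admits no such guarantee in any polynomial dimension $n\ll p\le n^\gamma$. Indeed, take $s=\lceil\delta^{-4}\rceil$ and $L=\delta p/n$ in Theorem \ref{thm2}. Then $t$, $\beta_{\min}^{-1}$ and the condition numbers of all $n\times n$ principal submatrices are bounded, and FOLP still fails.
\end{rmk}

\begin{rmk}
In our construction, the ranking given $\{1\}$ places $s$ active predictors behind at least $An/\log n$ inactive ones. Hence Theorem 2 of \citet{COLP}, on a single application of COLP, cannot hold as stated. Its proof relies on the diagonal dominance of $X^+X$ asserted by \citet{HOLP}. However, when $K$ is near the identity, $(p/n)X^+X=X^\top K^{-1}X/n$ is entrywise near $\Sigma$. We use none of the screening results in those two papers.
\end{rmk}

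\section{Two modifications of the FOLP method}\label{sec:mod}

FOLP already computes a new ranking at every step, so dropping the comparison costs no extra computation. It also removes the threshold.

\begin{thm}\label{thm3}
Under (A1)--(A4), if $p\ge2n$, then ICOLP satisfies $P(\cT\subset\cC_{d_n})\ge1-O(p^{-1})$ with $d_n=\lceil C_3n^{\xi_t+\xi_\lambda}\log n\rceil$, for some constant $C_3$.
\end{thm}

By Lemma \ref{alg} below, ICOLP is orthogonal matching pursuit on $(K^{-1/2}X,K^{-1/2}Y)$, the preconditioned data of \citet{JR}. \citet{HOLP} mention experiments with an iterative version of HOLP but do not analyze it.

The second modification leaves the algorithm alone and enlarges the design.

\begin{cor}\label{cor2}
Assume (A1)--(A4). Append independent standard normal columns to $X$ until there are at least $n^{5/4}$ columns. Then FOLP, applied to the enlarged design, satisfies the conclusion of Theorem \ref{thm1}.
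\end{cor}

The added columns carry no information. They help by moving $K$ towards the identity, so that a large score implies a large gain.

\section{Concluding remarks}\label{sec:con}

We have shown that the RSS comparison in FOLP is safe when $p\gg n^{1+\xi_*}$, and that otherwise it can make FOLP fail where both of the methods it chooses between succeed. The negative result is a worst-case asymptotic statement with large constants. It does not conflict with the favorable simulations of \citet{COLP}, and we have carried out no numerical study. It also leaves open the range $n<p<C_An$, and whether a stall can last for a number of steps proportional to $n$ when $\Sigma$ is well conditioned.

\section*{Appendix}
\appendix
\section{Preliminaries}

Write $\lambda_-\le1\le\lambda_+$ for the extreme eigenvalues of $\Sigma$. The letter $C$ denotes constants that may change from line to line, and $n$ is always large. We use five standard facts.
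\begin{enumerate}[label=(F\arabic*)]
\item If $g\sim N(0,W)$, then $\big|\|g\|^2-\tr W\big|\le2\sqrt{r\tr W^2}+2r\|W\|$ with probability at least $1-2e^{-r}$ \citep[Lemma 1]{LM}.
\item The singular values of a $k\times k'$ standard normal matrix, $k\ge k'$, lie within $\sqrt{k'}+r$ of $\sqrt k$ with probability at least $1-2e^{-r^2/2}$ \citep[Corollary 5.35]{Ver}.
\item The unit sphere of $\mathbb R^k$ has a subset of at most $9^k$ points $a$ over which $\|W\|\le2\max_a|a^\top Wa|$ for all symmetric $W$ \citep[Lemmas 5.2 and 5.4]{Ver}.
\item Under (A2), $P(|a^\top\bm\epsilon|>r\|a\|)\le e^{1-r^2/C}$ for fixed $a$ \citep[Proposition 5.10]{Ver}.
\item An $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$, by the Gaussian Poincar\'e inequality \citep{BLM}.
\end{enumerate}

For positive definite $\Gamma$, let
\[
R^\Gamma_\cS=\Gamma-\Gamma X_\cS(X_\cS^\top\Gamma X_\cS)^{-1}X_\cS^\top\Gamma .
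\]
Thus $R_\cS^\Gamma=\Gamma^{1/2}P\Gamma^{1/2}$, where $P$ projects onto the orthogonal complement of $\Gamma^{1/2}X_\cS$, and $R_\cS^I=M_\cS$. The first identity below goes back to \citet{Kha}.

\begin{lem}\label{alg}
We have $R_\cS=R_\cS^{K^{-1}}$. If $\|K-I\|\le e\le1/2$, then
\[
\|R_\cS\|\le2,\qquad\|R_\cS-M_\cS\|\le2e,\qquad\|R_\cS-M_\cS+M_\cS(K-I)M_\cS\|\le2e^2 .
\]
If $K'=K-gg^\top/p$ is positive definite and $R'_\cS=(M_\cS K'M_\cS)^+$, then $R_\cS=R'_\cS-R'_\cS gg^\top R_\cS/p$.
\end{lem}

\begin{proof}
The symmetric matrix $R=R_\cS^{K^{-1}}$ annihilates $X_\cS$ and satisfies $M_\cS KR=M_\cS$. Hence it inverts $M_\cS KM_\cS$ on the range of $M_\cS$. On this range, the other claims follow from $(I+E)^{-1}=I-E(I+E)^{-1}=I-E+E^2(I+E)^{-1}$ and the resolvent identity.
\end{proof}

\begin{lem}\label{design}
Assume (A1) and (A2), and let $D\ge1$ be an integer with $D\log p=o(n)$. With probability $1-O(p^{-1})$, the following hold.
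\begin{enumerate}[label=(\alph*)]
\item $\|K-I\|\le C(\sqrt{n\lambda_+/p}+n\lambda_+/p)$. If $p\ge2n$, then also $\|K^{-1}\|\le C/\lambda_-$.
\item $a^\top\Sigma a/2\le\|Xa\|^2/n\le2a^\top\Sigma a$ for all $a$ with at most $D$ nonzero entries.
\item For the projection $H$ onto the span of any $D$ columns of $X$,
\[
\|H(K-I)H\|\le C\big(n\lambda_+/p+\sqrt{\lambda_+D\log p/p}\,\big).
\]
\item With $\nu=C\sqrt{D\log p/n}$, we have $|X_j^\top R_\cS^\Gamma\bm\epsilon|\le\nu\sqrt n\,\|R_\cS^\Gamma X_j\|$ for all $j$, all $|\cS|<D$ and $\Gamma\in\{I,K^{-1}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a fixed unit vector $a\in\mathbb R^n$, we have $X^\top a\sim N(0,\Sigma)$, with $\tr\Sigma=p$ and $\tr\Sigma^2\le p\lambda_+$. The first part of (a) follows from (F1) with $r=4n$ and (F3). The second follows from (F2) applied to $\Sigma^{-1/2}X^\top$. Parts (b) and (d) follow from (F2) and (F4), respectively, by union bounds over index sets.

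For (c), fix $a\in\mathbb R^p$ with $a^\top\Sigma a=1$. Put $u=Xa$ and $c=\Sigma a$, so that $\|c\|^2\le\lambda_+$. Since $X-uc^\top$ is independent of $u$,
\[
X^\top u/\|u\|=\|u\|c+g,\qquad g\sim N(0,\Sigma-cc^\top).
\]
Let $1\le r\le n$. With probability $1-O(e^{-r})$, we have $\|u\|^2\le5n$, $|c^\top g|\le\lambda_+\sqrt{2r}$ and $|\|g\|^2-p|\le C(\sqrt{p\lambda_+r}+\lambda_+r)$. On this event,
\[
\frac{|u^\top(K-I)u|}n=\frac{\|u\|^2}{np}\Big|\big\|\|u\|c+g\big\|^2-p\Big|\le C\big(n\lambda_+/p+\sqrt{\lambda_+r/p}\,\big).
\]
Take $r=5D\log p$, and apply (F3) on each support of size $D$ with the inner product given by $\Sigma$. Part (b) converts the resulting bound into (c).
\end{proof}

The next lemma adapts the usual progress bound for greedy selection \citep{SSZ,OMP}. For $\Gamma\in\{I,K^{-1}\}$, define
\begin{gather*}
Q(\cS)=\bm\beta^\top X^\top R^\Gamma_\cS X\bm\beta/n,\qquad\psi_j(\cS)=X_j^\top R^\Gamma_\cS X\bm\beta/n,\qquad\Psi(\cS)=\max_j|\psi_j(\cS)|,\\
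\mu=\lambda_-\lambda_{\min}(\Gamma)/2,\qquad\Lambda=\max_jX_j^\top\Gamma X_j/n .
\end{gather*}

\begin{lem}\label{greedy}
Work on the event of Lemma \ref{design}. If $\cT\not\subset\cS$ and $|\cS\cup\cT|<D$, then
\begin{equation}\label{lower}
Q(\cS)\ge\mu\beta_{\min}^2,\qquad\Psi(\cS)\ge\mu\beta_{\min},\qquad\Psi(\cS)^2\ge\mu Q(\cS)/t .
\end{equation}
Suppose that an integer $d$ and the noise level $\nu$ satisfy
\begin{equation}\label{gcond}
\frac{16\Lambda t}\mu\log\frac{Q(\cC)}{\mu\beta_{\min}^2}<d<D-t,\qquad\nu\sqrt{\Lambda\|\Gamma\|}\le\frac{\mu\beta_{\min}}{16}.
\end{equation}
If $\Gamma=K^{-1}$, then ICOLP covers $\cT$ within $d$ steps. If $\Gamma=I$, the same holds for any forward rule that, until $\cT$ is covered, obtains at least the gain of some $j$ with $|\psi_j|\ge\Psi/2$. This includes FR.
\end{lem}

\begin{proof}
Let $\bm\beta'=\bm\beta_{\cT\setminus\cS}$. Since $Q=\min_a\|\Gamma^{1/2}(X\bm\beta-X_\cS a)\|^2/n$, Lemma \ref{design}(b) gives
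\[
\mu\|\bm\beta'\|^2\le Q=\sum_{j\in\cT\setminus\cS}\beta_j\psi_j\le\Psi\|\bm\beta'\|_1\le\Psi\min\big(\sqrt t\,\|\bm\beta'\|,\ \|\bm\beta'\|^2/\beta_{\min}\big),
\]
which implies \eqref{lower}. Adding $j$ lowers $Q$ by $q_j^2=n\psi_j^2/(X_j^\top R_\cS^\Gamma X_j)\ge\psi_j^2/\Lambda$, where $q_j\ge0$.

For $\Gamma=K^{-1}$, Lemma \ref{design}(d) shows that each score is within $\nu\sqrt{\Lambda\|\Gamma\|}\le\Psi/16$ of $\psi_j$. For $\Gamma=I$, it shows that $|\Delta_j/\sqrt n-q_j|\le\nu\le\Psi/(16\sqrt\Lambda)$. In both cases the selected index has $q_j\ge\Psi/(4\sqrt\Lambda)$. Each step therefore multiplies $Q$ by at most $1-\mu/(16\Lambda t)$. If $\cT\not\subset\cC_d$, we obtain $Q(\cC_d)<\mu\beta_{\min}^2$, contrary to \eqref{lower}.
\end{proof}

The last lemma lets us treat a model chosen from a stored ranking almost as if it were fixed. There is no penalty for the size of the model.

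\begin{lem}\label{cond}
Let $\bm x\sim N(0,\Sigma)$ with $\Sigma$ positive definite, let $\epsilon\sim N(0,\sigma^2)$ be independent of $\bm x$ with $\sigma>0$, and let $p>n$. Fix $a$ such that $c=\Sigma a$ satisfies $a^\top c=1$ and $c^\top\bm\beta=0$. Define
\begin{gather*}
h=(XX^\top)^{-1}Y,\qquad b=X^\top h,\qquad\eta=c^\top b,\qquad\Pi=I-hh^\top/\|h\|^2,\\
\chi=\frac{\Pi(Xa+\eta\bm\epsilon/\sigma^2)}{1+\eta^2/\sigma^2},\qquad X^\circ=X-\chi c^\top .
\end{gather*}
Then, for any measurable $w=w(h,b,X^\circ)\in\mathbb R^n$ and any $r>0$,
\[
P(|\chi^\top w|>r\|w\|)\le3e^{-r^2/4}.
\]
\end{lem}

\begin{proof}
The change of variables $Y=XX^\top h$ has Jacobian $\det(XX^\top)$, and $\bm\epsilon=X(b-\bm\beta)$. The density of $(X,h)$ is therefore proportional to
\[
\exp\{-\tr(X\Omega X^\top)/2\}\det(XX^\top),\qquad\Omega=\Sigma^{-1}+(b-\bm\beta)(b-\bm\beta)^\top/\sigma^2 .
\]
For fixed $h$, the decomposition $X=hb^\top/\|h\|^2+\Pi X$ is a linear change of variables. Hence, given $(h,b)$, the law of $\Pi X$ in an orthonormal basis of $h^\perp$ is that of $n-1$ independent $N(0,\Omega^{-1})$ rows, reweighted by $\det(XX^\top)$.

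We have $c^\top\Omega c=1+\eta^2/\sigma^2$ and $\chi=\Pi X\Omega c/(c^\top\Omega c)$. Under the unweighted law, $\chi$ is thus $N(0,\Pi/c^\top\Omega c)$ and independent of $X^\circ$. Let $\hat c=c/\|c\|$. The matrix $G=X(I-\hat c\hat c^\top)X^\top$ is a function of $X^\circ$ and is almost surely positive definite. Moreover,
\[
\det(XX^\top)=\det(G)\,W,\qquad W=1+\big\|G^{-1/2}(X^\circ\hat c+\|c\|\chi)\big\|^2 .
\]
Let $\mathrm E_0$ denote the unweighted expectation over $\chi$ given $(h,b,X^\circ)$. Every affine function $\ell$ of a normal vector satisfies $\mathrm E_0\ell^4\le3(\mathrm E_0\ell^2)^2$. Since $W$ is a sum of squares of such functions, Minkowski's inequality gives $\mathrm E_0W^2\le3(\mathrm E_0W)^2$. By the Cauchy--Schwarz inequality, the true conditional probability satisfies
\[
\frac{\mathrm E_0[W\,1\{|\chi^\top w|>r\|w\|\}]}{\mathrm E_0W}\le\sqrt3\,(2e^{-r^2/2})^{1/2}\le3e^{-r^2/4}.\qedhere
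\]
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $D=d_n+t+1$ and $\Gamma=I$, and work on the event of Lemma \ref{design}. Then $\mu=\lambda_-/2$, $\Lambda\le2$ and $Q(\cC)\le2\var(\bm x^\top\bm\beta\mid\bm x_\cC)\le C$. By (A4),
\[
\nu^2/(\mu\beta_{\min})^2=O(n^{\xi_t+2\xi_\beta+3\xi_\lambda-1}\log n\log p)=o(1).
\]
Thus \eqref{gcond} holds with $d=d_n$ when $C_2$ is large. For large $C_1$, we also have $\|K-I\|^2\le Cn\lambda_+/p\le1/4$.

Let $\cC\subset\cS$, $\cT\not\subset\cS$ and $|\cS\cup\cT|<D$. For every $j$,
\[
\theta_\cS(X_j)-\psi_j=(M_\cS X_j)^\top(R_\cS-M_\cS)(M_\cS X\bm\beta)/n+X_j^\top R_\cS\bm\epsilon/n .
\]
Both $M_\cS X_j$ and $M_\cS X\bm\beta$ lie in the span of the columns indexed by $\cS\cup\cT\cup\{j\}$. Lemmas \ref{alg} and \ref{design} give
\[
|\theta_\cS(X_j)-\psi_j|\le C\big(n\lambda_+/p+\sqrt{\lambda_+D\log p/p}\,\big)\sqrt Q+C\nu .
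\]
By \eqref{lower} and $Q\le Q(\cC)\le C$, we have $\sqrt Q/\Psi\le C\min(\sqrt t,\beta_{\min}^{-1})/\lambda_-\le Cn^{\xi_s}/\lambda_-$. Consequently,
\[
\frac{|\theta_\cS(X_j)-\psi_j|}\Psi\le\frac{Cn^{1+\xi_*}}p+O\big\{(n^{\xi_s+\xi_t+2\xi_\lambda-1}\log n\log p)^{1/2}\big\}+o(1)\le\frac14
\]
for large $C_1$. The first index $j'$ of the new ranking therefore has $|\psi_{j'}|\ge\Psi/2$. FOLP obtains at least the gain of $j'$, so Lemma \ref{greedy} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We first choose an integer $J$ with $J/A$ large in terms of $\gamma$, and then $\delta$ small in terms of $J$. In this proof, $C$ depends only on $\gamma$, and $C_J$ only on $\gamma$ and $J$. Put
\[
m=\Big\lceil\frac{An}{J\log n}\Big\rceil,\quad q=p-3-s-Jm,\quad\sigma^2=4^{-J},\quad\tau=\frac{nL}p,\quad\omega=\sqrt{\frac{\log n}n}.
\]
By \eqref{regime},
\begin{equation}\label{scales}
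\max(n/p,\,s^{-1/2})\le\delta\tau\le\delta^2,\quad\omega=o(s^{-1/2}),\quad L/q\le1/n,\quad\sqrt m\,\omega\to\sqrt{A/J}.
\end{equation}

\emph{Step 1: the model.} Partition $\{4,\dots,p\}$ into a set $\cH$ of size $s$, blocks $\cB_1,\dots,\cB_J$ of size $m$ with union $\cB$, and a set $\cF$ of size $q$. Let $z_0,\dots,z_p$ and $\epsilon/\sigma$ be independent standard normal variables. For a set $\cG$, write $\bar z_\cG=|\cG|^{-1/2}\sum_{j\in\cG}z_j$, and define $\bar x_\cG$ likewise. Let
\[
v=\bar z_\cH,\qquad f=\frac{z_0+z_3+v}{\sqrt3},\qquad u_0=\frac{z_2-v}{\sqrt2},\qquad u_l=\bar z_{\cB_l}\quad(1\le l\le J).
\]
With $\pi_l=J+1-l$ and $\rho_l=\{1-(\pi_l^2+4)/m\}^{1/2}$, define
\begin{align*}
x_1&=z_1,\qquad x_2=(z_2+v)/\sqrt2,\qquad x_3=(z_1+z_3)/\sqrt2,\\
x_j&=z_1/\sqrt s+\sqrt{1-1/s}\;z_j&&(j\in\cH),\\
x_j&=(\pi_lx_2+2u_{l-1})/\sqrt m+\rho_lz_j&&(j\in\cB_l),\\
x_j&=\sqrt{L/q}\;f+\sqrt{1-L/q}\;z_j&&(j\in\cF),\\
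y&=2x_1+\sqrt2x_2-\alpha v+\epsilon=2z_1+z_2+(1-\alpha)v+\epsilon .
\end{align*}
The deterministic number $\alpha$ is chosen in Step 3 and satisfies $|\alpha-1|\le C_J\sqrt\delta\le0.1$. Since $v=(\bar x_\cH-x_1)/\sqrt{1-1/s}$, we have $\cT=\{1,2\}\cup\cH$ and $\beta_{\min}=\alpha/\sqrt{s-1}$. All predictors have variance one, and $\var(y)\le6$. The decoy is $x_3$, and $\cB$ supplies the slightly useful predictors.

The predictors $\bm x'$ outside $\cF$ are obtained from the corresponding $z_j$ by a block triangular matrix, in the order $1,\cH,2,3,\cB_1,\dots,\cB_J$. Its diagonal blocks are multiples of the identity with factors in $[1/\sqrt2,1]$, and its other blocks have norm at most $C_J$. Hence this matrix and its inverse have norm at most $C_J$. For $a=(a',a_\cF)$ and $\varphi=\sqrt{L/q}\sum_{j\in\cF}a_j$,
\[
\var(a^\top\bm x)=\var\{a'^\top\bm x'+\varphi(z_3+v)/\sqrt3\}+\varphi^2/3+(1-L/q)\|a_\cF\|^2 .
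\]
The first term is nonnegative and at least $\var(a'^\top\bm x')/2-2\varphi^2/3$. The sum is therefore at least $\var(a'^\top\bm x')/4+\|a_\cF\|^2/2$. Also, $\varphi^2\le L\|a\|^2$ in general, and $\varphi^2\le\|a\|^2$ if $a$ has at most $n$ nonzero entries. This proves the eigenvalue claims.

Lemma \ref{design}(a) now gives $\|K-I\|\le C_J\sqrt\delta$. For both choices of $\Gamma$ in Lemma \ref{greedy}, the quantities $\mu^{-1}$, $\Lambda$, $\|\Gamma\|$ and $Q(\emptyset)$ are at most $C_J$. With $D=O(t\log n)$, we have $\nu=O(\sqrt{s/n}\log n)=o(\beta_{\min})$. This proves (ii).

\emph{Step 2: notation and basic estimates.} Once $x_1$ is selected, all scores and gains depend only on the projection of the data onto $X_1^\perp$. In an orthonormal basis determined by $X_1$, this projection is a sample of size $n-1$ from the model with $z_1=0$ and $x_1$ deleted. We call it the \emph{reduced data}. We use the same notation for both data sets and keep the normalizing factors $n$ and $p$. The reduced $K$ is a compression of the full $K$, so it obeys the same bound. From now on, a variable and its sample vector share a symbol.

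By (F1), with probability tending to one, each of the $O(p)$ normal variables $a$ named in this proof has $\|a\|^2\le2n\var(a)$. In particular, $|\theta_\cS(a)|\le C\sd(a)$. The span of $z_0,\dots,z_3$, $v$, $\epsilon$ and $(z_j)_{j\in\cB}$ has dimension $o(n)$. By (F2), $\|a\|^2/n=(1+o(1))\var(a)$ uniformly on this span. Minimizing over regression coefficients and polarizing, we obtain
\begin{equation}\label{unif}
a^\top M_\cS a'/n=\cov(a,a'\mid\bm x_\cS)+o(1)\sd(a)\sd(a'),
\end{equation}
uniformly over $a,a'$ in the span and $\cS\subset\{2\}\cup\cB$. All bounds below hold with probability tending to one.

To each $j\ge3$ we attach a standard normal variable $\zeta_j$:
\[
\zeta_j=z_j\quad(j\in\{3\}\cup\cB),\qquad\zeta_j=\frac{z_j-\bar z_\cG/\sqrt{|\cG|}}{\sqrt{1-1/|\cG|}}\quad(j\in\cG,\ \cG=\cH\text{ or }\cF).
\]
Each $\zeta_j$ is a linear function of $\bm x$. For $j\in\cG=\cH$ or $\cF$, the predictor $x_j$ equals $\bar x_\cG/\sqrt{|\cG|}$ plus a multiple of $\zeta_j$ with factor at most one. Together with the definition of $x_j$ on $\cB$, this gives
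\begin{equation}\label{split}
|\theta_\cS(x_j)|\le|\theta_\cS(\zeta_j)|+\begin{cases}C/\sqrt s,&j\in\cH,\\C_J\omega,&j\in\cB,\\C/\sqrt n,&j\in\cF.\end{cases}
\end{equation}
Let $\zeta$ be one of the $\zeta_j$, or $z_0$, or $\bar z_\cF$. It is independent of $y$. Put $c=\cov(\bm x,\zeta)$ and $g=c^\top\bm x/\|c\|$. Writing $e_j$ for the coordinate vectors and $1_\cG$ for indicator vectors, we have four cases.
\begin{itemize}
\item For $j\in\cG=\cH$ or $\cF$, the vector $c$ is supported on $\cG$, $\|c\|\le1$ and $g=\|c\|\zeta_j$.
\item For $j\in\cB_l$, we have $c=\rho_le_j+(2/m)1_{\cB_{l+1}}$, with $\cB_{J+1}=\emptyset$. Hence $\|c\|\to1$, $\sd(g)\le4$ and $|\theta_\cS(g)|\le4\max_{i\in\cB}|\theta_\cS(x_i)|$.
\item For $z_0$ and $\bar z_\cF$, we have $g=\bar x_\cF=\sqrt L\,f+\sqrt{1-L/q}\,\bar z_\cF$.
\item For $z_3$, we have $c=e_3/\sqrt2+\sqrt{L/(3q)}\,1_\cF$. Hence $g=(x_3/\sqrt2+\sqrt{L/3}\,\bar x_\cF)/\sqrt{1/2+L/3}$ and $\sd(g-\sqrt L\,f)\le C$.
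\end{itemize}
For each $\zeta$, form $K'=K-gg^\top/p$ and $R'_\cS$ as in Lemma \ref{alg}, and put $\theta'_\cS(\zeta)=\zeta^\top R'_\cS Y/n$. Since $\|g\|^2/p\le C\tau$, both $R_\cS$ and $R'_\cS$ have norm at most two and are within $C_J\sqrt\delta$ of $M_\cS$. Lemma \ref{alg} also gives
\begin{equation}\label{loo}
\theta_\cS(\zeta)=\theta'_\cS(\zeta)-\frac{\zeta^\top R'_\cS g}{p}\,\theta_\cS(g),\qquad\frac{|\zeta^\top R'_\cS g|}{p}\le\frac{Cn}p\sd(g).
\end{equation}
We omit the subscript when $\cS=\emptyset$.

\emph{Step 3: the choice of $\alpha$.} We want $\theta(v)$ to be negligible in the reduced data. For these data, let
\[
F_1=v^\top K^{-1}z_2/n,\qquad F_2=v^\top K^{-1}v/n,
\]
and let $\bar F_1,\bar F_2$ be medians. They do not depend on $\alpha$, and $|\bar F_1|+|\bar F_2-1|\le C_J\sqrt\delta$. Set $\alpha=1+\bar F_1/\bar F_2$.

Regard $F_1$ and $F_2$ as functions of the standard normal matrix $Z$ with columns $z_j$. The map $Z\mapsto X$ is linear with norm at most $C_J\sqrt L$. Consider the set on which $\|K-I\|\le1/2$ and $\|v\|,\|z_2\|\le2\sqrt n$. Its probability tends to one, and $\|X\|\le\sqrt{2p}$ on it. For any two points $Z,\tilde Z$ of this set,
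\[
\|K-\tilde K\|\le C_J\sqrt{L/p}\,\|Z-\tilde Z\|_F\le C_Jn^{-1/2}\|Z-\tilde Z\|_F .
\]
By the resolvent identity, $F_1$ and $F_2$ are $C_Jn^{-1/2}$-Lipschitz on the set. Extend them to all $Z$ with the same constant and apply (F5). This yields $F_i-\bar F_i=O_P(n^{-1/2})$. Since $\epsilon$ is independent of $Z$, the reduced data satisfy
\begin{equation}\label{tune}
\theta(v)=F_1+(1-\alpha)F_2+v^\top K^{-1}\epsilon/n=O_P(n^{-1/2}).
\end{equation}

\emph{Step 4: the first two rankings.} In either data set, $K'$ is a function of $X-\zeta c^\top$, so $\zeta$ is independent of $(K',Y)$. Given this pair, $\theta'(\zeta)$ is centered normal with standard deviation $\|K'^{-1}Y\|/n\le C/\sqrt n$. Hence $|\theta'(\zeta)|\le C\omega$ for all $\zeta$ simultaneously.

For $j\in\cH\cup\cF$, \eqref{loo} gives $|\theta(\zeta_j)|\le C\omega+C\delta^2|\theta(\zeta_j)|$. For $\Theta=\max_{j\in\cB}|\theta(\zeta_j)|$, \eqref{split} and \eqref{loo} give $\Theta\le C\omega+C\delta^2(\Theta+C_J\omega)$. Therefore, in either data set,
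\begin{equation}\label{priv}
|\theta(\zeta_j)|\le C\omega\qquad(j\ge4).
\end{equation}
In the reduced data, let $\Theta'$ be the largest of $|\theta(z_0)|$, $|\theta(z_3)|$ and $|\theta(\bar z_\cF)|$. For each of these three variables, $g$ is a combination of them and $v$ with coefficients at most $C\sqrt L$. By \eqref{loo}, $\Theta'\le O_P(n^{-1/2})+C\tau(\Theta'+|\theta(v)|)$. With \eqref{tune}, this gives
\begin{equation}\label{dec}
\Theta'=O_P(n^{-1/2}).
\end{equation}
Finally, in either data set, \eqref{unif} shows that $|\theta(a)-\cov(a,y)|\le C_J\sqrt\delta$ when $a$ is $x_1$, $x_2$, $x_3$, $v$ or some $u_l$.

In the full data, the scores of $1,3,2$ are thus within $C_J\sqrt\delta$ of $2,\sqrt2,1/\sqrt2$. For $j\in\cH$, \eqref{priv} gives $\sqrt s\,\theta(x_j)=\theta(x_1)+\sqrt{1-1/s}\,\theta(v)+o(1)\in[1,3]$. All other scores are at most $C_J\omega=o(s^{-1/2})$ in absolute value. The ranking given $\emptyset$ therefore begins with $1,3,2$, followed by $\cH$. This proves (i).

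In the reduced data, the score of $2$ is again near $1/\sqrt2$. For $j\in\cB_l$,
\[
\Big|\sqrt m\,\theta(x_j)-\frac{\pi_l}{\sqrt2}-\sqrt2\cdot1\{l=1\}\Big|\le C\sqrt m\,\omega+C_J\sqrt\delta\le\frac14,
\]
by \eqref{scales} and the choices of $J$ and $\delta$. For $j\in\{3\}\cup\cH\cup\cF$, \eqref{split} and \eqref{tune}--\eqref{dec} give $\sqrt m\,|\theta(x_j)|\le C\sqrt m\,\omega\le1/4$. Here, for $\cH$, we use that $\bar x_\cH$ is now a multiple of $v$. The ranking given $\{1\}$ therefore begins with $2$, followed by $\cB_1,\dots,\cB_J$ in this order.

\emph{Step 5: estimates along the stored ranking.} Steps 5--8 concern the reduced data. Let $h$ and $b$ be as in Lemma \ref{cond}, so that $b_j=(n/p)\theta(x_j)$. List $\cB$ as $j_1,\dots,j_{Jm}$, block by block, and by decreasing $|b_j|$ within each block. The sets $\cS_k=\{2,j_1,\dots,j_k\}$, $0\le k<Jm$, are functions of $b$. We claim that, simultaneously for all $\cS=\cS_k$ and $j\notin\cS$,
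\begin{equation}\label{path}
|\zeta_j^\top M_\cS Y|\le C\sqrt{\log n}\,\|M_\cS Y\|,\qquad|\theta'_\cS(\zeta_j)|\le C\omega .
\end{equation}

Fix $j$ and $k$, and apply Lemma \ref{cond} with $Xa=\zeta_j$. If $j\notin\cS_k$, the list of cases in Step 2 shows that $c$ vanishes on $\cS_k$, so $X^\circ_{\cS_k}=X_{\cS_k}$. The matrix $K'$ is a function of $X^\circ$, and $Y-\eta\chi=X^\circ b$. Thus, for $R=M_{\cS_k}$ or $R=R'_{\cS_k}$, the vector
\[
w=R(Y-\eta\chi)\,1\{j\notin\cS_k\}
\]
is a function of $(b,X^\circ)$. Take $r^2=4(\gamma+2)\log n$. A union bound over at most $2np$ choices gives $|\chi^\top w|\le r\|w\|$ for all of them.

Next, $\eta=(n/p)\|c\|\theta(g)$. For $j\ge4$, \eqref{split} and \eqref{priv} give $|\eta|\le C_J\delta\omega$. For $j=3$, \eqref{tune} and \eqref{dec} give $\eta=O_P(\tau n^{-1/2})$, so the same bound holds. In particular, $\|\chi\|\le C\sqrt n$. By \eqref{priv} and \eqref{dec},
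\[
|\zeta_j^\top h|/\|h\|=n|\theta(\zeta_j)|/\|K^{-1}Y\|\le C\sqrt{\log n}.
\]
For $j\notin\cS_k$, we now use the identities
\[
\zeta_j=\Big(1+\frac{\eta^2}{\sigma^2}\Big)\chi-\frac\eta{\sigma^2}\Pi\epsilon+\frac{\zeta_j^\top h}{\|h\|^2}h,\qquad RY=w+\eta R\chi .
\]
They yield
\[
|\zeta_j^\top RY|\le C\sqrt{\log n}\,\|RY\|+C_J|\eta|n\le C\sqrt{\log n}\,\|RY\|+C_J\delta\sqrt{n\log n}.
\]
We have $\|RY\|\le C\sqrt n$, and $\|M_\cS Y\|\ge\sigma\sqrt n/2$ by \eqref{unif}. For small $\delta$, this proves \eqref{path}.

\emph{Step 6: conditional covariances.} Let $\cS$ be a fixed set consisting of $2$, the blocks $\cB_1,\dots,\cB_{l-1}$ and a proper subset of $\cB_l$. The variables $x_2,u_0,\dots,u_{l-1}$ are independent and standard normal. Given $x_2$, observing a full block $\cB_i$ amounts to observing $2u_{i-1}+\rho_iu_i$, together with within-block differences that are independent of all the $u$'s.

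The full blocks thus confine $(u_0,\dots,u_{l-1})$ to a line, along which $u_{i-1}$ moves $-\rho_i/2$ times as far as $u_i$. The conditional precision of $u_{l-1}$ is then at most $\sum_{i\ge0}4^{-i}=4/3$. Each observed member of $\cB_l$ adds $4/(m\rho_l^2)$, so the total precision is at most six. Given $\bm x_\cS$, the variable $u_0$ is an affine function of $u_{l-1}$ with squared slope at least $(1-o(1))4^{1-J}$. Hence
\begin{equation}\label{pop1}
\var(u_{l-1}\mid\bm x_\cS)\ge1/6,\qquad V:=\var(u_0\mid\bm x_\cS)\ge\sigma^2/2 .
\end{equation}
Up to multiples of $x_2$, we have $v=-u_0/\sqrt2$ and $y=\alpha u_0/\sqrt2+\epsilon$. Also, $z_0$ and $z_3$ are independent of $(\bm x_\cS,v,y)$. Since $\alpha\ge0.9$, it follows that
\begin{gather}
-\cov(z_3,f\mid\bm x_\cS)\cov(f,y\mid\bm x_\cS)=\frac{\alpha V}6\ge\frac{\sigma^2}{14},\label{pop2}\\
\frac{\cov(u_{l-1},y\mid\bm x_\cS)^2}{\var(y\mid\bm x_\cS)}=\var(u_{l-1}\mid\bm x_\cS)\,\frac{\alpha^2V/2}{\alpha^2V/2+\sigma^2}\ge\frac1{36}.\label{pop3}
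\end{gather}
Because \eqref{unif} is uniform in $\cS$, these bounds can be used for the random sets $\cS_k$.

\emph{Step 7: the decoy heads every new ranking.} Let $\cS=\cS_k$. For $j\ge4$ outside $\cS$, \eqref{split}, \eqref{loo} and \eqref{path} give
\[
|\theta_\cS(x_j)|\le C_J\omega+Cn/p+C/\sqrt s\le C\delta\tau .
\]
For the decoy, \eqref{loo} reads
\[
\theta_\cS(z_3)=\theta'_\cS(z_3)-\tau\cdot\frac{z_3^\top R'_\cS(g/\sqrt L)}n\cdot\frac{(g/\sqrt L)^\top R_\cS Y}n .
\]
Replacing $g/\sqrt L$ by $f$, and both $R'_\cS$ and $R_\cS$ by $M_\cS$, changes the product of the two fractions by at most $C_J\sqrt\delta$. By \eqref{unif}, \eqref{path} and \eqref{pop2},
\[
\sqrt2\,\theta_\cS(x_3)=\theta_\cS(z_3)\ge\tau\{\sigma^2/14-C_J\sqrt\delta-o(1)\}\ge\tau\sigma^2/20 .
\]
For small $\delta$, the index $3$ is therefore first in the ranking given each $\cS_k$.

\emph{Step 8: the decoy loses every comparison.} Let $\cS=\cS_k$ and $j=j_{k+1}\in\cB_l$. Since $2\in\cS$,
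\[
x_j^\top M_\cS Y=(2/\sqrt m)\,u_{l-1}^\top M_\cS Y+\rho_lz_j^\top M_\cS Y .
\]
We have $\|M_\cS x_j\|^2\le2n$, and $\|M_\cS z_3\|^2\ge n/2$ by \eqref{unif}. Then \eqref{unif}, \eqref{path} and \eqref{pop3} imply
\[
\Delta_j(\cS)\ge\frac{\sqrt{J/A}/3-C-o(1)}{\sqrt2}\,\omega\|M_\cS Y\|,\qquad\Delta_3(\cS)\le\sqrt2\,C\omega\|M_\cS Y\| .
\]
As $C$ depends only on $\gamma$, our choice of $J$ ensures that $\Delta_j(\cS)>\Delta_3(\cS)$.

\emph{Step 9: the path.} Start FOLP from $\cC=\emptyset$. By Step 4, it selects $1$ and then compares the stored index $3$ with the new index $2$. By \eqref{unif}, their gains are $o(\sqrt n)$ and at least $\sqrt n/2$, respectively. FOLP thus selects $2$ and stores a ranking that begins with $j_1,\dots,j_{Jm}$. If it starts from $\cC=\{1\}$, it reaches the same state in its first step.

By Steps 7 and 8 and induction on $k$, FOLP next selects $j_1,\dots,j_{Jm}$ without changing its stored ranking. These predictors are inactive and $Jm\ge An/\log n$, which proves (iii).
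\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $D=d_n+t+1$ and $\Gamma=K^{-1}$, and work on the event of Lemma \ref{design}. Then $\|\Gamma\|\le C/\lambda_-$, $\|K\|\le C\lambda_+$, $\mu=\lambda_-/(2\|K\|)$ and $Q(\cC)\le C\|\Gamma\|$.

We claim that $\Lambda\|K\|\le C\lambda_+$. If $n\lambda_+/p$ is below a small constant, then $\|K-I\|\le1/2$ and $\Lambda\le4$. Otherwise $\|K\|\le Cn\lambda_+/p$, while $\Lambda\le p/n$ because $X^\top(XX^\top)^{-1}X$ is a projection. The claim holds in both cases. It follows that $\Lambda t/\mu\le Cn^{\xi_t+\xi_\lambda}$ and
\[
\frac{\nu^2\Lambda\|\Gamma\|}{\mu^2\beta_{\min}^2}\le\frac{C\nu^2\lambda_+^2}{\lambda_-^3\beta_{\min}^2}=O(n^{\xi_t+2\xi_\beta+4\xi_\lambda-1}\log n\log p)=o(1).
\]
Thus \eqref{gcond} holds with $d=d_n$ for large $C_3$, and Lemma \ref{greedy} applies.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
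Theorem \ref{thm1} shows that (b) implies (a). If (b) fails, then $p=O(n^{1+\xi_*})$ along a subsequence. Since $4\xi_*\le4\xi_\lambda+\xi_t+2\xi_\beta<1$, we may take $\delta$ from Theorem \ref{thm2} with $\gamma=2$. Set
\[
C_A=\delta^{-2},\qquad s=\lceil\delta^{-4}n^{2\xi_s}\rceil,\qquad L=\delta^{-1}\max\{1,\ p/(n\sqrt s)\}.
\]
Then $nL/p=\delta^{-1}\max(n/p,s^{-1/2})$, so \eqref{regime} holds along the subsequence. Moreover, $L=O(n^{\xi_\lambda})$, $s=O(n^{\xi_t})$ and $\sqrt s=O(n^{\xi_\beta})$. The models of Theorem \ref{thm2} therefore satisfy (A3), and (a) fails.

The bound $\xi_*<1/4$ shows that $p\ge n^{5/4}$ always suffices. For $p=\lfloor n^a\rfloor$ with $1<a<5/4$, the admissible choice $\xi_\lambda=0$ and $\xi_t=2\xi_\beta=2(a-1)$ violates (b).

Finally, appending noise replaces $\Sigma$ by $\mathrm{diag}(\Sigma,I)$, which has the same condition number because $\lambda_-\le1\le\lambda_+$. It changes $\log p$ by a bounded factor. Hence (A1)--(A4) continue to hold, and Theorem \ref{thm1} applies.
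\end{proof}

\end{document}
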